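# Dimension-Free Limits for Under-Determined Polynomial Experimental Designs with Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [1], the information gain of an under-determined experiment was approximated by splitting the parameter, locally, into $r$ coordinates that the data determine and $d-r$ coordinates along a non-informative manifold. In this work, we ask how many directions such an experiment informs globally. We count them by the expected reduction, $K$, in the total variance of the whitened parameter. For smooth models, $K$ is unbounded even when $r=1$. We prove that, for Gaussian priors and polynomial responses of degree at most $k$, it is bounded independently of the dimension, the coefficients and the noise level, exact data included. A batch experiment whose Jacobian has rank at most $r$ satisfies $K\le 30rk$. Any $n$ scalar measurements, each chosen after seeing the previous ones, satisfy $K\le Cn^4k\log^2(2nk)$. Consequently, for every linear quantity of interest with Gaussian prediction error, these experiments attain no larger expected information gain, and no smaller mean square error, than that many optimal exact linear measurements. Examples with $K\ge c\,rk^{2/3}$ show that the batch bound has the right order in $r$ and that a power of the degree is necessary.

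**Keywords:** Bayesian experimental design; Under-determined models; Sequential design; Quantity of interest; Information gain; Nonlinear information.

**AMS subject classification:** 62K05, 62L05, 60E15, 32C30

## 1. Introduction

An experiment is under-determined when even exact data confine the unknown $\theta\in\mathbb R^d$ only to a manifold of codimension $r<d$. Long, Scavino, Tempone and Wang [1] approximate the expected information gain of such an experiment by Laplace's method across this manifold. As the number $M$ of repetitions grows, the gain in $\theta$ diverges like $\frac r2\log M$. The gain in a noisy quantity of interest saturates, at a level set by the global shape of the manifold. We study how high that level can be.

For a linear model with a Gaussian prior, the answer is classical. Exactly $r$ directions are learned, the best ones are principal components, and choosing the measurements sequentially does not help [2]. A curved manifold can reveal much more. In the average-case setting, continuous nonlinear measurements are far more powerful than linear ones [3]. Even in the worst case, $O(\log d)$ sequential continuous measurements recover a vector in $\mathbb R^d$ to any accuracy [4].

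The usual estimates do not decide which behavior occurs for a given class of models. Bounds through the information gain diverge with $M$. Gradient-based certificates, such as [5, 6], use averaged Fisher information matrices, which can have full rank when $r=1$. The counting arguments of real algebraic geometry [7, 8] carry factors that are exponential in $d$. Dimension-free results for polynomial images of measures [9, 10] bound concentration from above, in terms of a nondegeneracy parameter. Here we need a bound in the opposite direction, uniformly over degenerate maps.

We show that, under a Gaussian prior, polynomial experiments of fixed degree $k$ behave like linear ones. A batch experiment of rank $r$ informs at most $30rk$ directions (Theorem 4). A sequence of $n$ adaptively chosen measurements informs at most $Cn^4k\log^2(2nk)$ directions (Theorem 10). We are not aware of earlier bounds of this kind that are independent of both the dimension and the noise. The sequential case is the harder one, because after $n$ measurements a linear function can behave on the manifold like a polynomial of degree $2^n$. The main new step, Lemma 8, avoids this exponential degree.

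Several ingredients are borrowed. Lemma 1 extends Kane's random-circle argument [11] to higher codimension. Martingales on complex varieties were used for Gaussian estimates by Klartag [12], and the heat kernel comparison is due to Cheng, Li and Yau [13]. Lemma 6 is a version of the talweg argument of Kurdyka and D'Acunto [14, 15]. The substitution that removes the dimension in Theorem 10 was used for other purposes in [16].

Section 2 treats batch experiments and Section 3 treats sequential ones. Section 4 applies both results to quantities of interest, and Section 5 gives analytical examples. Technical proofs are collected in the appendices.

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $C,c$ | positive absolute constants, which may change from line to line |
| $d$ | the dimension of the parameter $\theta$ |
| $k$ | a bound on the degree of the responses |
| $r$ | a bound on the rank of the Jacobian of a batch experiment |
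| $n$ | the number of sequential measurements |
| $K(Y)$ | the informed dimension of the data $Y$ |
| $I(\cdot\,;\cdot)$ | mutual information, i.e., expected information gain |
| $\mathcal H^m$ | the $m$-dimensional Hausdorff measure |

## 2. The informed dimension of an under-determined model

### 2.1. The model and the informed dimension

The prior is Gaussian throughout. Affine changes of variables do not increase degrees or ranks, so we take $\theta\sim\mathcal N(0,I_d)$.

**Definition 1.** The *informed dimension* of data $Y$ is
$$K(Y):=\mathbb E\,\big|\mathbb E[\theta\mid Y]\big|^2=d-\mathbb E\operatorname{tr}\operatorname{Cov}(\theta\mid Y).$$

For linear models, this is the number of degrees of freedom for signal [17]. By Jensen's inequality, it does not increase when the data are processed or corrupted.

**Definition 2.** In a *batch experiment of degree $k$ and rank $r$*, the map $g:\mathbb R^d\to\mathbb R^s$ is polynomial of degree at most $k$, its Jacobian has rank at most $r$ everywhere, and $Y$ is conditionally independent of $\theta$ given $g(\theta)$.

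This includes the model $y_i=g(\theta,\xi)+\epsilon_i$, $i\le M$, of [1], for polynomial $g(\cdot,\xi)$ and any $M$, $s$ and noise law. It also includes exact data. The rank need not be constant.

We use the following facts [18], referring to them as Bézout's inequality. The degree of a complex algebraic set, summed over its irreducible components, is submultiplicative under intersection and does not increase under linear projection. A proper algebraic subset of degree $\Delta$ lies in a hypersurface of degree at most $\Delta$.

### 2.2. The weight function

We may assume that the maximal rank is $r\ge1$. Choose $r$ components $f=(f_1,\dots,f_r)$ of $g$ for which
$$\omega(v):=\det\big(Df(v)Df(v)^*\big)^{1/2},\qquad v\in\mathbb C^d,$$
is not identically zero. Then $f(\theta)$ has a density. The critical values of $f:\mathbb C^d\to\mathbb C^r$ lie in a hypersurface, so the complex fiber of $f$ through $\theta$ is almost surely smooth, with $\omega>0$ on it.

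This fiber has at most $k^r$ components. The map $g$ is constant on each of them, because $Dg$ has rank at most $r$ on $\mathbb C^d$. Hence
$$g(\theta)\text{ takes at most }k^r\text{ values given }f(\theta). \tag{1}$$

**Lemma 1.** *Let $G:\mathbb R^D\to\mathbb R^r$ be polynomial of degree at most $k$, and let $X\sim\mathcal N(x,tI_D)$. For every Borel function $\phi\ge0$,*
$$\mathbb E\Big[\phi(G(X))\det\big(DG\,DG^T\big)^{1/2}(X)\Big]\le k^r(2\pi t)^{-r/2}\int_{\mathbb R^r}\phi .$$

The proof is given in Appendix A.

### 2.3. A reference density from the complexified manifold

Let $B_t$ be a Brownian motion in $\mathbb C^d$, independent of $\theta$, normalized so that $B_1$ has density $\varphi(v)=\pi^{-d}e^{-|v|^2}$. For $w\in\mathbb C^r$ and $z\in\mathbb C^d$, define
$$\varrho(w\mid z):=\pi^r\int_{\{f=w,\ \omega>0\}}\frac{\varphi(v-z)}{\omega(v)}\,d\mathcal H^{2d-2r}(v).$$

**Lemma 2.** *For every $z$, we have $\int_{\mathbb R^r}\varrho(y\mid z)\,dy\le(\sqrt\pi\,k)^r$.*

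**Proof.** The real map $\operatorname{Im}f:\mathbb R^{2d}\to\mathbb R^r$ has Gram matrix $\operatorname{Re}(Df\,Df^*)$. This is the average of $Df\,Df^*$ and its conjugate, so its determinant is at least $\omega^2$, by concavity of $\log\det$. The coarea formula and Lemma 1 with $t=1/2$ give
$$\int_{\mathbb C^r}\phi(\operatorname{Im}w)\varrho(w\mid z)\,dw=\pi^r\,\mathbb E\big[(\omega\,\phi(\operatorname{Im}f))(z+B_1)\big]\le(\sqrt\pi\,k)^r\int\phi .$$
Thus $\int\varrho(y+iy'\mid z)\,dy\le(\sqrt\pi k)^r$ for almost every $y'$. Since $f$ is a submersion on $\{\omega>0\}$, the function $\varrho(\cdot\mid z)$ is lower semicontinuous. Fatou's lemma gives the case $y'=0$. □

**Lemma 3.** *Let $\alpha=\operatorname{arsinh}1<0.882$. The variable $-\log\varrho(f(\theta)\mid\theta+B_1)$ has an integrable positive part, and*
$$\mathbb E\big[-\log\varrho(f(\theta)\mid\theta+B_1)\big]\le\mathbb E\log\omega(\theta)+r+\alpha r(k-1).$$

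The proof is given in Appendix B.

### 2.4. The bound for batch experiments

**Theorem 4.** *Under the prior $\mathcal N(0,I_d)$, every batch experiment of degree $k$ and rank $r$ satisfies $K(Y)\le30\,rk$.*

**Proof.** Put $y=f(\theta)$, $z=\theta+B_1$ and $x_t=\theta+\operatorname{Re}B_t$. Let $I_t=I(y;x_t)$, which is finite for $t>0$.

After normalization, $x_1$ is obtained from $x_{1/2}$ by an Ornstein–Uhlenbeck step with squared correlation $5/6$. By the Gaussian logarithmic Sobolev inequality, such a step contracts relative entropy by the factor $5/6$ [19, Chapter 5]. Applying this conditionally on $y$ gives $I_1\le\frac56I_{1/2}$, that is,
$$I_1\le5\,(I_{1/2}-I_1). \tag{2}$$

Since $\operatorname{Im}z$ is independent of $(\theta,x_1)$, we have $p(y\mid x_1)=p(y\mid z)$. Therefore
$$I_{1/2}-I_1=\mathbb E\log\big[p(y\mid x_{1/2})\,\omega(\theta)\big]+\mathbb E\log\frac{\varrho(y\mid z)}{p(y\mid z)}-\mathbb E\log\big[\varrho(y\mid z)\,\omega(\theta)\big].$$
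Given $x_{1/2}$, the parameter is Gaussian with covariance $I_d/5$. Jensen's inequality and Lemma 1 bound the first term by $r\log k$. Jensen's inequality and Lemma 2 bound the second by $r\log(\sqrt\pi k)$. Lemma 3 bounds the third by $r+\alpha r(k-1)$. By (1) and (2),
$$I(g(\theta);x_1)\le I_1+r\log k\le r\,(11\log k+3.46+4.41k).$$

The squared mean of a probability measure is at most twice its relative entropy with respect to $\mathcal N(0,I_d)$. Applied to the law of $\sqrt{2/3}\,x_1$ given $g(\theta)$, this yields
$$K(Y)\le K(g(\theta))\le3\,I(g(\theta);x_1).$$
The right-hand side is at most $30rk$ for every integer $k\ge1$. □

## 3. The informed dimension of a sequential design

**Definition 3.** A *sequential experiment of degree $k$ and length $n$* observes $y_i=q_i(\theta)$, $i=1,\dots,n$. Each $q_i$ is a real polynomial of degree at most $k$. Its coefficients are arbitrary Borel functions of $y_1,\dots,y_{i-1}$ and of a random seed independent of $\theta$. The data $Y$ are any function of the seed and the $y_i$.

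Noisy sequential designs are included, because the noise can be generated from the seed. To bound $K$, we may fix the seed and take $Y=(y_1,\dots,y_n)$.

We first show that such an experiment cannot locate $\theta$ when $d$ exceeds a polynomial in $n$ and $k$. We then remove the dimension. In Sections 3.1–3.3, we assume $k\ge2$ and use
$$\ell=\lceil\log_2(2k)\rceil,\qquad N=3n\ell,\qquad\kappa=16k,\qquad d\ge Nk,\qquad0<\delta<1 .$$
Lemma 5 holds in every dimension, and Lemma 6 holds for every $N$.

### 3.1. Histories and slopes

Call step $i$ *active* at $\theta$ if $\nabla q_i(\theta)$ is not in the span of the earlier gradients at $\theta$. A *history* $h$ records the answers up to some step, together with which steps were active. Let $C_h$ be the set of parameters producing $h$.

Let $f=(f_1,\dots,f_j)$, with $j=j(h)$, now denote the active polynomials minus their answers. Then $C_h$ lies in the $(d-j)$-dimensional manifold
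$$T_h:=\{\theta\in\mathbb R^d: f(\theta)=0,\ \operatorname{rank}Df(\theta)=j\}.$$
Write $q=q_h$ for the next polynomial. Its *slope* $\sigma_h(\theta)$ is the length of its gradient along $T_h$.

**Lemma 5.** *Let $E\subset\mathbb R^d$ be Borel and let $i\le n$. Suppose that, for every history $h$ of length less than $i$, there is a function $\beta_h\ge0$ with $\int_{\mathbb R}\beta_h\le B$ and*
$$1/\sigma_h(\theta)\le\beta_h(q_h(\theta))\quad\text{whenever }\theta\in E\cap C_h\text{ and }\sigma_h(\theta)>0 .$$
*Then $\mathcal H^d(E)\le(B+k^n)^i\sup_h\mathcal H^{d-j(h)}(E\cap C_h)$, where the supremum is over histories of length $i$.*

**Proof.** Let $a(h)=\mathcal H^{d-j(h)}(E\cap C_h)$, and let $a'$ be the supremum of $a$ over the one-step extensions of $h$. By the coarea formula on $T_h$, the part of $E\cap C_h$ where $\sigma_h>0$ has measure at most $Ba'$.

The manifold $T_h$ is covered by at most $k^j$ irreducible components of $\{f=0\}\subset\mathbb C^d$, each of dimension $d-j$. On each of them, either $q_h$ is constant or $\{\sigma_h=0\}$ is $\mathcal H^{d-j}$-null. So the part where $\sigma_h=0$ has measure at most $k^ja'$. Hence $a(h)\le(B+k^n)a'$, and we iterate. □

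**Lemma 6.** *Let $f_1,\dots,f_j,q$ be complex polynomials of degree at most $k$ on $\mathbb C^N$, with $j\le N$, and let $R>0$. For real $y$, put*
$$\sigma_*(y):=\inf\Big\{\big|\nabla q(u)-\textstyle\sum_a\lambda_a\nabla f_a(u)\big| : |u|\le R,\ f(u)=0,\ q(u)=y,\ \lambda\in\mathbb C^j\Big\},$$
*with $\inf\emptyset=\infty$. Then $\int_{\mathbb R}dy/\sigma_*(y)\le R\,(Nk)^{CN^2}$.*

The proof is given in Appendix C. This bound is far too large in dimension $d$. We apply it only on slices of dimension at most $N$.

### 3.2. Local coordinates and regular parameters

Fix a history $h$ of length less than $n$, and a set $J$ of $j=j(h)$ coordinates. Let $\pi_J$ be the projection that forgets these coordinates, and put
$$D_J:=\det\partial_Jf,\qquad\mathcal V:=\{v\in\mathbb C^d:f(v)=0,\ D_J(v)\ne0\}.$$
On $\mathcal V$, define multipliers $\lambda$ and a vector $F$ by
$$\partial_Jq=\sum_a\lambda_a\partial_Jf_a,\qquad F:=\nabla q-\sum_a\lambda_a\nabla f_a. \tag{3}$$
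Thus $F$ is the gradient of $q|_{\mathcal V}$ in the local coordinates $\pi_J$.

At $\theta\in C_h$, we always use the first $J$ that maximizes $|D_J(\theta)|$. By Cramer's rule, the coordinate tangent vectors at $\theta$ then have entries of modulus at most one, so
$$|F(\theta)|\le d\,\sigma_h(\theta). \tag{4}$$

**Lemma 7.** *There is a Borel subset of $\{|\theta|\le d\}$, whose points we call regular, with the following properties.*

*(a) $\mathbb P(|\theta|\le d,\ \theta\text{ is not regular})\le d^{Cn^3}\delta$.*

*(b) Let $\theta\in C_h$ be regular, where $h$ has length less than $n$. Then $\pi_J:\mathcal V\to\mathbb C^{d-j}$ has a holomorphic section through $\theta$ over the complex ball with center $\pi_J\theta$ and radius $\delta_1=d^{-Cn}\delta$. On this section, $|F|\le2|F(\theta)|$.*

The proof is given in Appendix D.

### 3.3. Slopes at regular parameters

A small slope at a regular parameter need not stay small on the whole manifold. The next proof shows that it stays small on a part of the complex fiber large enough to meet a random slice chosen independently of that parameter.

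**Lemma 8.** *For every history $h$ of length less than $n$, there is a function $\beta_h\ge0$ with*
$$\int_{\mathbb R}\beta_h\le d^{CN(N+k)}\delta^{-\kappa}$$
*such that $1/\sigma_h(\theta)\le\beta_h(q_h(\theta))$ for every regular $\theta\in C_h$ with $\sigma_h(\theta)>0$.*

**Proof.** We use two classical facts about a complex analytic set $\Sigma$ of pure dimension $m$ [20, §§14–15]. Let $v_m=\pi^m/m!$, and let $\mathbb B_t$ be the open ball of radius $t$ about the origin.

- *Lelong's theorem.* The ratio $\mathcal H^{2m}(\Sigma\cap\mathbb B_t)/(v_mt^{2m})$ is nondecreasing in $t$. It is at least one if $0\in\Sigma$.
- *Wirtinger's formula.* The volume of a Borel subset of $\Sigma$ is the sum of the volumes of its projections to the coordinate $m$-planes, counted with multiplicity.

Fix $\theta$ as in the statement, and put $y=q(\theta)$.

*Step 1: a slice through $\theta$.* Let $G$ have $N$ independent columns $G_l$, uniform in the unit ball of $\mathbb C^d$. Since $\sigma_h(\theta)>0$, the set
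$$\{u\in\mathbb C^N:f(\theta+Gu)=0,\ q(\theta+Gu)=y\}$$
is almost surely smooth at $0$, of dimension $m=N-j-1\ge2n\ell$. Let $Z$ be its irreducible component through $0$. Let $Z^\circ$ consist of the points of $Z$ that lie on no other component and have $D_J(\theta+Gu)\neq0$. On $Z^\circ$, define
$$\Phi(u):=G^TF(\theta+Gu)\in\mathbb C^N .$$

Put $\rho=\delta_1/\sqrt N$. Let $Z_0$ be the set of $u\in Z\cap\mathbb B_\rho$ for which $\theta+Gu$ lies on the section of Lemma 7(b). This set contains $0$, and it is open and closed in $Z\cap\mathbb B_\rho$. Its volume is therefore at least $v_m\rho^{2m}$. On it, $|\Phi_l|\le2|F(\theta)|$ for every $l$.

*Step 2: taking roots.* Suppose that $b\le N$ components of $\Phi$ are not identically zero. For each of them, introduce a variable $w_l$ satisfying
$$\big(\sqrt N\,w_l/\rho\big)^\kappa=\frac{\Phi_l(u)}{2|F(\theta)|}. \tag{5}$$
The closure $\Sigma$ of the set of solutions $(u,w)$ with $u\in Z^\circ$ is algebraic, of pure dimension $m$. Above almost every point of $Z_0$ it has $\kappa^b$ points, all in $\mathbb B_{\sqrt2\rho}$. By Lelong's theorem, for every $R\ge2$,
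$$\mathcal H^{2m}(\Sigma\cap\mathbb B_R)\ge\kappa^b\,2^{-m}v_mR^{2m}. \tag{6}$$

*Step 3: counting sheets.* Consider a coordinate $m$-plane that contains exactly $a$ of the $w$-coordinates. Over almost every point of this plane, the fiber of $\Sigma$ is finite and lies above $Z^\circ$.

Each $u$ in such a fiber, with its multiplier $\lambda$, is an isolated solution of $N+j$ equations of degree at most $k$. These are $f=0$, $q=y$, the $j$ equations for $\lambda$ in (3), and $m$ equations prescribing components of $u$ or $\Phi$. There are at most $k^{N+j}=k^mk^{2j+1}\le(2k)^m$ such $u$. The fiber thus has at most $\kappa^{b-a}(2k)^m$ points.

Since $\kappa=16k$ and $N+1\le2m$, the planes with $a=m$ contribute to Wirtinger's formula at most
$$2^N\kappa^{b-m}(2k)^mv_mR^{2m}\le\tfrac12\,\kappa^b2^{-m}v_mR^{2m}.$$
This is half of the lower bound (6). There are at most $4^N$ other planes. One of them, containing some coordinate $u_l$, therefore receives a projection of measure at least
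$$2^{-m-1}4^{-N}(2k)^{-m}v_mR^{2m}.$$

We have $v_m/v_{m-1}=\pi/m$. By Fubini's theorem, the values of $u_l$ on the part of $\Sigma\cap\mathbb B_R$ above $Z^\circ$ fill at least the fraction $\eta:=(32k)^{-N}$ of the disc of radius $R$. At all these points, (4) and (5) give
$$|\Phi|\le\Lambda\,\sigma_h(\theta),\qquad\Lambda:=2d\sqrt N\,(RN/\delta_1)^\kappa .$$

*Step 4: forgetting $\theta$.* Take $R=d^2\sqrt{2/\eta}$. For $z\in\mathbb C^d$ and a $d\times(N-1)$ matrix $G'$, let $\sigma_*(\cdot\,;z,G')$ be the function of Lemma 6 for the restrictions of $f$ and $q$ to $u'\mapsto z+G'u'$.

Choose $l$ uniformly in $\{1,\dots,N\}$ and $\tau$ uniformly in the dis of radius $R$, independently of $G$. Let $G'$ be $G$ without its $l$th column. By Step 3, with probability at least $\eta/(2N)$,
$$|\tau|\ge d^2\quad\text{and}\quad\sigma_*(y;\theta+\tau G_l,G')\le\Lambda\,\sigma_h(\theta).$$

Given $\tau$, the point $\theta+\tau G_l$ is uniform in the ball with center $\theta$ and radius $|\tau|$, independently of $G'$. Let $z$ instead be uniform in $\mathbb B_{|\tau|+d}\subset\mathbb C^d$. For $|\tau|\ge d^2$, the first density is at most $(1+1/d)^{2d}\le e^2$ times the second. Hence
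$$\frac1{\sigma_h(\theta)}\le\beta_h(y):=\frac{2e^2N\Lambda}{\eta}\;\mathbb E\,\frac1{\sigma_*(y;z,G')}.$$
The function $\beta_h$ depends on neither $\theta$ nor $J$. Lemma 6 and Fubini's theorem give the stated bound on its integral. □

### 3.4. The bound for sequential experiments

**Lemma 9.** *Let $k\ge2$ and $d\ge C_0n^4k\log^2(nk)$, where $C_0$ is a sufficiently large absolute constant. For every sequential experiment of degree $k$ and length $n$, and every estimator $\hat\theta(Y)$,*
$$\mathbb P\big(|\theta-\hat\theta|\le\sqrt d/10\big)\le3\exp\big(-d/(128\,nk)\big).$$

**Proof.** Take $\delta=\exp(-d/(4n\kappa))$, and let $E$ be the set of regular $\theta$ with $|\theta-\hat\theta|\le\sqrt d/10$.

For a complete history $h$, the set $E\cap C_h$ lies in $T_h$ and in one ball of radius $\sqrt d/10$. Put $m=d-j(h)\ge d/2$. The Jacobians of the coordinate projections $T_h\to\mathbb R^m$ sum to at least one. Each projection is at most $k^n$-to-one where its Jacobian is nonzero. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$, so
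$$(2\pi)^{-d/2}\,\mathcal H^m(E\cap C_h)\le(dk)^n(2e/100)^{m/2}\le(dk)^ne^{-d/2}.$$
Lemmas 5 and 8 now give
$$\mathbb P(E)\le\exp\Big(CnN(N+k)\log d+\frac d4-\frac d2\Big)\le e^{-d/8}.$$

By Lemma 7(a), the non-regular parameters with $|\theta|\le d$ have probability at most $d^{Cn^3}\delta\le e^{-d/(8n\kappa)}$. Finally, $\mathbb P(|\theta|>d)\le e^{-d}$. □

**Theorem 10.** *There is an absolute constant $C$ such that, for every $d$ and under the prior $\mathcal N(0,I_d)$, every sequential experiment of degree $k$ and length $n$ satisfies*
$$K(Y)\le C\,n^4k\log^2(2nk).$$

**Proof.** We may assume $k\ge2$. Let $e(Y)$ be a unit vector in the direction of $\mathbb E[\theta\mid Y]$, and put $\zeta=\langle e(Y),\theta\rangle$. Then $|\mathbb E[\theta\mid Y]|=\mathbb E[\zeta\mid Y]$, so $K(Y)\le\mathbb E\zeta_+^2$.

Let $p_0$ be the smallest dimension allowed by Lemma 9 for length $n+1$, and let $p\ge p_0$ be an integer. Take $u\sim\mathcal N(0,I_p)$ and an independent $d\times p$ standard Gaussian matrix $A$. Put
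$$\bar u=u/|u|,\qquad\theta=A\bar u .$$
Then $\theta\sim\mathcal N(0,I_d)$, independently of $u$.

For fixed $A$, the data $Y$ come from a sequential experiment on $u$ of degree $k$ and length $n+1$. This experiment first measures $y_0=|u|^2$, and then the polynomials $q_i(Au/\sqrt{y_0})$. Use the estimator
$$\hat u=\sqrt{y_0}\,\frac{A^Te(Y)}{|A^Te(Y)|}.$$

We have $A^Te(Y)=\zeta\bar u+w$, where, given $(\theta,u)$, the vector $w$ is standard Gaussian on $\bar u^\perp$. Given $\theta$, both $|u|$ and $|w|$ are at most $2\sqrt p$ with probability at least $1/2$. If also $\zeta\ge40\sqrt p$, then
$$|\hat u-u|\le|u|\,|w|/\zeta\le\sqrt p/10 .$$
Lemma 9, applied conditionally on $A$, yields
$$\mathbb P(\zeta\ge40\sqrt p)\le6\exp\big(-p/(128(n+1)k)\big),\qquad p\ge p_0 .$$
Summing over $p$ gives $\mathbb E\zeta_+^2\le C(p_0+nk)$. □

## 4. The expected information gain for a quantity of interest

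Following [1], consider a quantity of interest $Q=\tau(\theta)+\epsilon_Q$, which may be vector valued. We normalize the prediction error $\epsilon_Q$ to be standard Gaussian, independent of $(\theta,Y)$.

Let $\bar K=30rk$ for a batch experiment. For a sequential experiment, let $\bar K$ be the bound of Theorem 10, rounded up.

**Theorem 11.** *Let $\theta\sim\mathcal N(0,I_d)$, and let $Y$ come from an experiment as in Definition 2 or 3. Let $L$ be a matrix, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $L^TL$, extended by zeros. Then:*

*(i) $\displaystyle\mathbb E\big|L\theta-\mathbb E[L\theta\mid Y]\big|^2\ge\sum_{j>\bar K}\mu_j$.*

*(ii) If $\tau(\theta)=L\theta$, then $\displaystyle I(Q;Y)\le\frac12\sum_{j\le\bar K}\log(1+\mu_j)$.*

*(iii) If $\tau$ is a $C^1$ map with Lipschitz constant $\Lambda$, then $\displaystyle\mathbb E\big|\mathbb E[\tau\mid Y]-\mathbb E\tau\big|^2\le\frac{\pi^2}4\Lambda^2\bar K$.*

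The right-hand sides of (i) and (ii) are the values obtained by measuring the $\bar K$ leading principal components exactly.

**Proof.** (i) The matrix $S=\operatorname{Cov}(\mathbb E[\theta\mid Y])$ satisfies $0\preceq S\preceq I_d$ and $\operatorname{tr}S\le\bar K$. Hence $\operatorname{tr}(L^TLS)\le\sum_{j\le\bar K}\mu_j$.

(ii) Put $Q_t=\sqrt t\,L\theta+\epsilon_Q$, and write mmse for the minimum mean square error. For any law of $\theta$ with finite variance,
$$\frac d{dt}I(\theta;Q_t)=\frac12\operatorname{mmse}(L\theta\mid Q_t)$$
by [21]. Since $I(Q;Y)=I(\theta;Q)-I(\theta;Q\mid Y)$, we obtain
$$I(Q;Y)=\frac12\int_0^1\big[\operatorname{mmse}(L\theta\mid Q_t)-\operatorname{mmse}(L\theta\mid Q_t,Y)\big]\,dt .$$
Given $Q_t$, the parameter is again Gaussian, and the covariance of $L\theta$ has eigenvalues $\mu_j/(1+t\mu_j)$. Both classes of experiments are invariant under affine changes of variables. So (i) bounds the integrand by $\sum_{j\le\bar K}\mu_j/(1+t\mu_j)$, and we integrate.

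(iii) We use the rotation argument of Maurey and Pisier [22]. Let $\theta'$ be an independent copy of $\theta$, and put
$$\theta_t=\theta\cos t+\theta'\sin t,\qquad\psi=\mathbb E[\tau\mid Y]-\mathbb E\tau .$$
Given $\theta_t$, the derivative $\dot\theta_t$ is standard Gaussian and $\theta$ is an affine function of it. Therefore $\mathbb E|\mathbb E[\dot\theta_t\mid Y,\theta_t]|^2\le\bar K$. It follows that
$$\mathbb E|\psi|^2=-\int_0^{\pi/2}\mathbb E\langle\psi,D\tau(\theta_t)\dot\theta_t\rangle\,dt\le\frac\pi2\,\Lambda\,\big(\bar K\,\mathbb E|\psi|^2\big)^{1/2}.\qquad\square$$

## 5. Examples

### 5.1. Example 5.1: flat and spherical manifolds

Exact measurement of $r$ coordinates gives $K=r$, so Theorem 4 has the right order in the rank.

For $g(\theta)=|\theta|^2$ with $M$ observations in standard Gaussian noise, the averaged Fisher information is $4MI_d$. The van Trees inequality then gives only $K\le4Md/(1+4M)$. Theorem 4 gives $K\le60$ for this and every other scalar quadratic response.

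### 5.2. Example 5.2: one measurement that informs many directions

We show that degree $k$ and rank $r$ allow $K\ge c\,rk^{2/3}$. The informed dimension adds over independent blocks, so it suffices to take $r=1$. By Example 5.1, we may take $k$ large.

Let $t$ be large, and put
$$d=\lfloor1/\mathbb P(\theta_1>t)\rfloor,\qquad t_1=t+10^{-3}/t,\qquad t_2=t+7/t .$$
There is a polynomial $\phi$ of degree $O(t^3)$ with
$$|\phi|\le d^{-3}\text{ on }[-t_2,t],\qquad|\phi-1|\le d^{-3}\text{ on }[t_1,t_2].$$
Indeed, after the substitution $x=t_2\cos a$, these intervals are at distance at least $c/t$ in $a$. Jackson's theorem gives a polynomial of degree $O(t)$ that maps them into $[0,\frac14]$ and $[\frac34,1]$. We compose it with $p\mapsto\mathbb P(\operatorname{Bin}(m,p)>m/2)$, where $m=O(\log d)=O(t^2)$, and apply Hoeffding's inequality.

Observe
$$Y=\sum_{i=1}^d(d+i)\,\phi(\theta_i).$$
Let $\psi(Y)$ be the $i$th basis vector if $|Y-(d+i)|<1/2$, and zero if there is no such $i$.

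For fixed $x$, we have $d\,\mathbb P(\theta_1>t+x/t)\to e^{-x}$. So, outside an event of probability at most $0.004$, every $\theta_i$ lies in one of the two intervals. In that case, $\psi$ identifies the coordinate exceeding $t$ if there is exactly one, and vanishes otherwise. Since $\mathbb E\max_i\theta_i^2\le4t^2$,
$$K(Y)^{1/2}\ge\mathbb E\langle\psi,\theta\rangle\ge t\,\big(e^{-1}-0.004-o(1)\big)-2t\sqrt{0.004}\ge t/5 .$$
Taking $t=ck^{1/3}$ proves the claim. In particular, smoothness and rank alone give no bound on $K$.

### 5.3. Example 5.3: exponential degree from sequential measurements

Write $\theta=(x,z_1,\dots,z_n)$, and measure
$$y_1=z_1-x^2,\qquad y_i=z_i-(z_{i-1}-y_{i-1})^2,\quad i=2,\dots,n .$$
Each measurement is quadratic. On the resulting manifold, however, the affine function $z_n-y_n$ equals $x^{2^n}$. An argument based on the degree of the next response along the manifold would therefore give an exponential bound. In Lemma 8, the exponent $\kappa=16k$ does not depend on $n$.

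## 6. Conclusion

For Gaussian priors and polynomial responses, we showed that the local count of informed coordinates in [1] is globally correct up to a factor proportional to the degree. Sequential design can increase this count at most polynomially. Neither bound depends on the number of parameters or on the accuracy of the data. In these models, repeating an under-determined experiment cannot replace making more distinct measurements, and Theorem 11 limits what it can achieve for a quantity of interest.

Three questions remain open. The optimal power of the degree lies between $2/3$ and $1$. We do not know whether the sequential bound can be made linear in $n$. Finally, the theorems do not cover non-polynomial responses, such as the log-normal impedance tomography model of [1].

## Appendix A. Proof of Lemma 1

By scaling, we may take $x=0$ and $t=1$. Let $A$ be a $D\times(r+1)$ standard Gaussian matrix, and consider the map $u\mapsto G(Au)$ on the sphere $S^r$.

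For fixed $u$, the vector $Au$ is standard Gaussian and independent of $A|_{u^\perp}$. Given $Au$, the Jacobian of the map at $u$ therefore has mean $c_r\det(DG\,DG^T)^{1/2}(Au)$, where $c_r$ depends only on $r$. By Bézout's inequality, every value has at most $2k^r$ preimages with nonzero Jacobian. The area formula gives
$$c_r\,\mathcal H^r(S^r)\;\mathbb E\big[\phi(G)\det(DG\,DG^T)^{1/2}\big]\le2k^r\int\phi .$$

To identify the constant, take $G$ to be the identity on $\mathbb R^r$, and let $\phi$ concentrate at $0$. The number of preimages tends to $2$ almost surely. The same formula then gives $c_r\mathcal H^r(S^r)=2(2\pi)^{r/2}$. □

## Appendix B. Proof of Lemma 3

Fix $\theta$ such that $\omega>0$ on the complex fiber $V=\{f=f(\theta)\}$. Let $\Pi(v)$ be the orthogonal projection onto $\ker Df(v)$, and solve
$$dX_t=\Pi(X_t)\,dB_t,\qquad X_0=\theta .$$
Since $f$ is holomorphic, Itô's formula gives $df(X_t)=0$. Thus $X$ is a square-integrable martingale that stays on $V$ for all time.

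*The transition density.* Let $\psi\ge0$ be continuous with compact support in $V$, and put
$$U(t,v)=\int_V\psi(v')\,(\pi t)^{r-d}e^{-|v-v'|^2/t}\,d\mathcal H^{2d-2r}(v').$$
The generator of $X$ is $\mathcal A=\sum_{a,b}\Pi_{ab}\partial_a\bar\partial_b$. Applying $\partial_t-\mathcal A$ multiplies the integrand by $|(I-\Pi(v))(v-v')|^2/t^2\ge0$. Hence $U(1-t,X_t)$ is a nonnegative local supermartingale.

As $t\to0$, $U(t,\cdot)\to\psi$ locally uniformly on $V$. By Fatou's lemma, the time-one transition law from any $v\in V$ has density at most $\pi^r\varphi(\cdot-v)$ with respect to $\mathcal H^{2d-2r}$.

*The reference density.* Let $z=\theta+B_1$, and let $\mathcal F_1$ be the Brownian history up to time one. The transition bound gives
$$\varrho(f(\theta)\mid z)\ge\mathbb E\Big[\frac{\varphi(X_2-z)}{\varphi(X_2-X_1)\,\omega(X_2)}\ \Big|\ \mathcal F_1\Big].$$
By Jensen's inequality and the martingale property,
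$$-\log\varrho(f(\theta)\mid z)\le|X_1-z|^2+\mathbb E[\log\omega(X_2)\mid\mathcal F_1].$$
Since $I-\Pi$ is a projection of rank $r$, we have $\mathbb E|X_1-z|^2=r$.

Let $B'$ be an independent copy of $B$. By Lévy's characterization,
$$X_2+\int_0^2(I-\Pi(X_t))\,dB'_t$$
has the law of $\theta+B_2$. Given $X$, the added term is a circularly symmetric complex Gaussian vector. The function $\omega^2$ is the sum of the squared moduli of the $r\times r$ minors of $Df$, so $\log\omega$ is plurisubharmonic. Therefore
$$\mathbb E\log\omega(X_2)\le\mathbb E\log\omega(\theta+B_2).$$
The same holds for $\log^+\omega$, which proves the integrability assertion.

*Return to real parameters.* Now average over $\theta$. Let $W_1,W_2$ be independent standard Gaussian vectors in $\mathbb R^d$, and put
$$v(w)=\frac{w+w^{-1}}2\,W_1+\frac{w-w^{-1}}{2i}\,W_2 .$$
By rotation invariance, the law of $v(w)$ depends only on $|w|$. It is the law of $\theta$ for $|w|=1$, and that of $\theta+B_2$ for $|w|=e^{-\alpha}$.

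The minors have degree at most $r(k-1)$, so $\log\big(|w|^{r(k-1)}\omega(v(w))\big)$ extends to a subharmonic function on $\mathbb C$. Comparing its means on the two circles gives
$$\mathbb E\log\omega(\theta+B_2)\le\mathbb E\log\omega(\theta)+\alpha r(k-1).\qquad\square$$

## Appendix C. Proof of Lemma 6

We use the following consequence of quantifier elimination [23, Theorem 1.2]. Suppose a subset of $\mathbb R$ is defined by a formula with two quantifier blocks, at most $v$ variables, and at most $v$ polynomials of degree at most $D\ge2$. Then it has at most $(vD)^{Cv^2}$ connected components.

By monotone convergence, we may restrict $\lambda$ to a closed ball. The infimum is then attained whenever it is finite. Let $(u(y),\lambda(y))$ be the lexicographically least minimizer in real coordinates. This map is semialgebraic, hence $C^1$ outside a finite subset of its domain. Differentiating $f(u(y))=0$ and $q(u(y))=y$ gives
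$$1=\Big(\nabla q-\sum_a\lambda_a\nabla f_a\Big)\cdot u'(y),\qquad\text{so}\qquad\frac1{\sigma_*(y)}\le|u'(y)| .$$

Let $x(y)$ be one of the $2N$ real coordinates of $u(y)$. Each level set $\{y:x(y)=a\}$ is defined by an $\exists\forall$ formula with $O(N)$ variables and $O(N)$ polynomials of degree at most $2k$. For almost every $a$, it therefore has at most $(Nk)^{CN^2}$ points. The one-dimensional area formula gives $\int|x'|\le2R(Nk)^{CN^2}$. Summing over the coordinates completes the proof. □

## Appendix D. Proof of Lemma 7

*An exceptional hypersurface.* For each $h$ and $J$, there is a nonzero polynomial $P$ on $\mathbb C^{d-j}$, of degree at most $\Delta=3dnk^n$, with the following two properties over $\{P\ne0\}$:

1. The map $\pi_J|_{\mathcal V}$ is proper, and hence a covering.
2. The zero set of each $F_l$ is open in $\mathcal V$.

To construct it, note that the closure $\overline{\mathcal V}$, if nonempty, has pure dimension $d-j$ and degree at most $k^j$. For each $a\in J$, the coordinate $v_a$ satisfies on $\overline{\mathcal V}$ a nontrivial polynomial equation in $(\pi_Jv,v_a)$ of degree at most $k^j$. Include its leading coefficient in $v_a$ as a factor of $P$. This makes $\pi_J$ proper on $\overline{\mathcal V}$ over $\{P\ne0\}$.

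Next consider the polynomials $D_J$ and $D_JF_l$, which have degree at most $nk$. Intersect the zero set of each with every component of $\overline{\mathcal V}$ on which it is not identically zero. The projections of these intersections lie in a hypersurface of total degree at most $(d+1)nk^{j+1}$. Include its equation in $P$.

Properties 1 and 2 are first-order conditions on the coefficients. By semialgebraic choice [24, Chapter 6], $P$ can be taken to depend on $(f,q,J)$ in a Borel way.

Call $\theta$ *regular* if $|\theta|\le d$ and, for each of its histories of length less than $n$,
$$|\partial_l\nabla^aP(\pi_J\theta)|\le\delta^{-1}|\nabla^aP(\pi_J\theta)|\quad\text{for all }a\ge0,\ l\notin J. \tag{7}$$
Here $J$ is chosen at $\theta$ as in Section 3.2, and the norms are Hilbert–Schmidt norms.

*Proof of (b).* By (7), $|\nabla^aP|\le(\sqrt d/\delta)^a|P|$ at $\pi_J\theta$. In particular, $P(\pi_J\theta)\ne0$. By Taylor's formula, $P$ has no zero within distance $\delta'=\delta/(2\sqrt d)$ of this point. So the section exists over that ball, and each $F_l$ is either identically zero or nowhere zero on it.

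Restrict a nowhere-zero $F_l$ to a complex line through the center. It is constant, or it takes every value at most $nk^n$ times by Bézout's inequality. The image of $\log F_l$ thus contains no disc of radius greater than $\pi nk^n$.

By Bloch's theorem, the image of a holomorphic function $\psi$ on a disc of radius $t$ contains a disc of radius $ct|\psi'|$, with the derivative taken at the center. Hence $|(\log F_l)'|\le Cnk^n/\delta'$ on the disc of radius $\delta'/2$. So $|F_l|\le2|F_l(\theta)|$ within radius $c\delta'/(nk^n)$, which proves (b).

*Proof of (a).* For a vector-valued polynomial $\mathbf p$ of one variable and degree at most $\Delta$,
$$\mathcal H^1\{t\in\mathbb R:|\mathbf p'(t)|>|\mathbf p(t)|/\delta\}\le16\Delta^2\delta. \tag{8}$$
In the scalar case, this set lies within distance $\Delta\delta$ of the roots, so its measure is at most $2\Delta^2\delta$. In general, take a standard complex Gaussian linear form $\chi$. For each $t$, the inequalities $|\chi\mathbf p'|\ge|\mathbf p'|/2$ and $|\chi\mathbf p|\le2|\mathbf p|$ hold together with probability at least $1/2$. Fubini's theorem then gives (8).

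Fix a length $i<n$, a set $J$ and an index $l\notin J$. Let $E$ be the set of $\theta$ with $|\theta|\le d$ whose history of length $i$ selects $J$ and violates (7) for this $l$. Freeze the coordinates outside $J\cup\{l\}$, and restrict the experiment to the resulting slice. The slice has dimension $|J|+1\le n$.

At points of $E$, the restricted experiment has the same history of length $i$. Indeed, the active gradients remain independent because $D_J\ne0$, and the inactive ones remain dependent. By Lemma 6, the hypothesis of Lemma 5 holds in the slice with $B=d\,(nk)^{Cn^2}$.

For each history $h$ of length $i$, the part of $E\cap C_h$ in the slice lies on a curve. On this part, the coordinate $\theta_l$ has three properties:

- Its derivative with respect to arclength has modulus at least $n^{-1/2}$, by the choice of $J$.
- It is at most $k^n$-to-one, by Bézout's inequality.
- Its values lie in a set of measure at most $16\Delta^3\delta$, by (8) applied for each $a<\Delta$.

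Lemma 5 now bounds the Lebesgue measure of $E$ in the slice by
$$(B+k^n)^n\cdot16\sqrt n\,k^n\Delta^3\delta\le d^{Cn^3}\delta .$$
The Gaussian density on the slice is at most one. Integrating over the frozen coordinates, and summing over the at most $nd^{n+1}$ choices of $(i,J,l)$, proves (a). □

## References

[1] Q. Long, M. Scavino, R. Tempone, S. Wang, A Laplace method for under-determined Bayesian optimal experimental designs, Comput. Methods Appl. Mech. Engrg. 285 (2015) 849–876.

[2] G. W. Wasilkowski, H. Woźniakowski, Can adaption help on the average?, Numer. Math. 44 (1984) 169–190.

[3] B. Z. Kacewicz, G. W. Wasilkowski, How powerful is continuous nonlinear information for linear problems?, J. Complexity 2 (1986) 306–316.

[4] D. Krieg, E. Novak, M. Ullrich, How many continuous measurements are needed to learn a vector?, arXiv:2412.06468.

[5] O. Zahm, T. Cui, K. Law, A. Spantini, Y. Marzouk, Certified dimension reduction in nonlinear Bayesian inverse problems, Math. Comp. 91 (2022) 1789–1835.

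[6] M. Doumbouya, A. Vidard, O. Zahm, Certified Bayesian optimal experimental design: from expected information gain to signal-to-noise ratio, arXiv:2609.32282.

[7] Y. Yomdin, G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Math. 1834, Springer, 2004.

[8] M. Ben-Or, Lower bounds for algebraic computation trees, in: Proc. 15th ACM STOC, 1983, pp. 80–86.

[9] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Math. Res. Lett. 8 (2001) 233–248.

[10] E. Kosov, A. Zhukova, Nondegeneracy and regularity of polynomial pushforwards, arXiv:2608.01516.

[11] D. M. Kane, The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions, Comput. Complexity 20 (2011) 389–412.

[12] B. Klartag, Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets, J. Geom. Anal. 28 (2018) 2008–2027.

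[13] S. Y. Cheng, P. Li, S.-T. Yau, Heat equations on minimal submanifolds and their applications, Amer. J. Math. 106 (1984) 1033–1065.

[14] K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998) 769–783.

[15] D. D'Acunto, K. Kurdyka, Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials, Ann. Polon. Math. 87 (2005) 51–61.

[16] B. Ghazi, P. Kamath, P. Raghavendra, Dimension reduction for polynomials over Gaussian space and applications, arXiv:1708.03808.

[17] C. D. Rodgers, Inverse Methods for Atmospheric Sounding, World Scientific, 2000.

[18] J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, Theoret. Comput. Sci. 24 (1983) 239–277.

[19] D. Bakry, I. Gentil, M. Ledoux, Analysis and Geometry of Markov Diffusion Operators, Springer, 2014.

[20] E. M. Chirka, Complex Analytic Sets, Kluwer, 1989.

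[21] D. Guo, S. Shamai, S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inform. Theory 51 (2005) 1261–1282.

[22] G. Pisier, Probabilistic methods in the geometry of Banach spaces, in: Lecture Notes in Math. 1206, Springer, 1986, pp. 167–241.

[23] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Parts I–III, J. Symbolic Comput. 13 (1992) 255–352.

[24] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.
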